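\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Funding a Data Dividend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
People who supply the data behind a profitable decision can be paid their Shapley values, but some of those values are negative, and someone has to cover them. This paper determines how small the total of the negative payments can be made by choosing the decision rule. For any finite table of payoffs and i.i.d.\ data, the best worst-case total over consistent rules is an explicit radius of the table, measured at the distributions for which all actions tie. For binary classification it is the full stake on each decision, even when the profit is arbitrarily small, and majority vote attains it. We extend the formula to Owen values and to universally consistent rules, and we show that a vanishing, data-dependent fee can make the total arbitrarily small.
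\end{abstract}

\section{Introduction}
An organization that profits from decisions based on other people's data may want to return the profit to them as a data dividend. Bax \cite{bax} shows how to compute such a dividend for frequency-based decisions and nearest-neighbor classifiers, using Shapley values \cite{shapley} for single examples and Owen values \cite{owen} for sets of examples. Related methods are now common in data valuation \cite{gz,jia}. The payments add up to the profit, but only if those with negative values pay in. We call the total of the negative payments the \textit{levy}. An organization that does not bill its contributors must fund the levy itself.

The levy can dwarf the profit, even if every contributor is honest. Suppose that a correct binary decision wins a dollar, an incorrect one loses a dollar, one label has probability $0.51$, and the decision is made by majority vote. With plenty of data, the profit is two cents per decision. As we will see, the Shapley values distribute those two cents by paying a dollar to the contributors of the more likely label and billing the others 98 cents. Is this a defect of majority vote, or must every rule that learns do the same?

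Negative values are a recognized problem. Liu \cite{liu} compares, by experiment, clipping negative marginal contributions with taking their absolute values. Both change the sum of the payments. Distributional Shapley values \cite{gkz,krz} describe an example's expected payment when the other examples are random. Two recent papers give large-sample formulas. Tamine et al.\ \cite{tamine} find a leading term of order $(\ln n)/n$ for $n$ contributors when value is a fixed smooth function of the empirical distribution. Liu, Lee, Zhang, and Tang \cite{density} find a limiting density for penalized risk minimization and gradient flow. These results describe the payments for a given procedure. They do not say what the best procedure can achieve.

This paper optimizes over all consistent rules and finds the exact answer for every finite table of payoffs. For the one-dollar decision, the best worst-case levy is one dollar, so majority vote is optimal. With $L$ labels, a dollar for a correct decision, and nothing for an incorrect one, it is $2(L-1)/L^2$, while plurality vote has a worst-case levy above $1/4$. If no distribution makes all actions equally good, then the levy can be made as small as we like. In every case, there are rules that come arbitrarily close to the best levy and have regret $O(\ln^2 n/\sqrt n)$. One consequence concerns the fees for analysis and administration that Bax suggests. A fixed fee cannot lower the optimal levy, but a fee that depends on the data and vanishes as the data grows can nearly eliminate it.

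Section \ref{review} gives definitions, including the formula for the optimal levy, and Section \ref{lemmas} collects three lemmas. Section \ref{freq} proves the formula for frequency-based rules, for Shapley values and then for Owen values. Section \ref{inputs} shows that nearest-neighbor classifiers have larger levies, and that universally consistent rules need not. Section \ref{discussion} discusses limitations and open questions.

\section{Review: Dividends and Decision Rules} \label{review}
Let $v(S)$ be the value generated by a set $S$ of participants. The Shapley value $\phi_i$ is the average, over all orders in which the $n$ participants could arrive, of the change in $v$ when participant $i$ arrives. The Shapley values sum to the \textit{profit}, which is the value of all participants minus $v(\emptyset)$. For Owen values, coalitions arrive in random order, and so do the members within each coalition. The changes within a coalition telescope, so a coalition's Owen value is its Shapley value when the coalitions are treated as the participants.

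So we can handle both values together. Let each participant $Z_i$ be a block of $b$ labels, with all labels drawn independently from a distribution $p$ on a finite set. Then $b=1$ gives Shapley values for examples, and $b>1$ gives Owen values for coalitions of $b$ examples. Let $S_m$ be the pooled data of $Z_1,\ldots,Z_m$.

A \textit{payoff table} has finitely many actions. Action $a$ has a payoff vector $u_a$, where $u_a(y)$ is its value if the out-of-sample label is $y$. Let $K$ be the convex hull of these vectors, so that points of $K$ are the payoff vectors of randomized actions. A \textit{frequency-based rule} $r$ maps each finite multiset of labels to a point of $K$, and $r(\emptyset)\in K$ is a prescribed default. The value of $S$ is the expected payoff per decision:
$$ v(S)=p\cdot r(S). $$
Bax computes dividends for each out-of-sample example and adds them. By linearity, our dividends are the long-run averages of his. (By Jensen's inequality, averaging over only finitely many out-of-sample examples cannot decrease the expected levy.)

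Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The \textit{regret} and the \textit{levy} of a rule are
$$ \rho_m(p)=\max_a p\cdot u_a-E\,v(S_m) \qquad\hbox{and}\qquad \ell_n(p)=E\sum_{i=1}^n\phi_i^-. $$
A rule is \textit{consistent} if $\rho_m(p)\to0$ for every $p$. Some such requirement is needed, since a rule that ignores its data has no levy.

Let $\omega(p)=\max_a p\cdot u_a-\min_a p\cdot u_a$, and let $T=\{p \mid \omega(p)=0\}$. Call the distributions in $T$ \textit{ties}. For a vector $w$ indexed by labels, let $\bar w(Z)$ be its average over the labels in block $Z$, and define the seminorm
$$ \|w\|_p=E\,|\bar w(Z)-p\cdot w|. $$
We will show that the optimal levy is
\begin{equation} \label{radius}
\Lambda_b=\max_{p\in T}\ \min_{c\in K}\ \max_a\ \|u_a-c\|_p,
\end{equation}
with $\Lambda_b=0$ if there are no ties. The inner min-max is a Chebyshev radius: the radius of the smallest ball centered in $K$ that contains every action.

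\section{Some Lemmas on Arrivals and Weights} \label{lemmas}
Let $D_m=v(S_m)-v(S_{m-1})$ be the change in value at arrival $m$, and let
$$ W(z)=\sum_{m=1}^n\bigl(E[v(S_m)\mid Z_1=z]-E\,v(S_m)\bigr). $$
The first lemma holds for any i.i.d.\ participants and any bounded symmetric $v$. Its proof uses the expression for the distributional Shapley value in \cite{gkz}.

\begin{lemma} \label{arrivals}
$$ \frac12E|W(Z_1)|-\bigl(E\,v(S_n)-v(\emptyset)\bigr)^+\ \le\ \ell_n\ \le\ \sum_{m=1}^nE\,D_m^-. $$
\end{lemma}

\begin{proof}
By convexity, $\sum_i\phi_i^-$ is at most the average over orders of the sum of the negative parts of the changes. Each order gives the same expectation, which proves the upper bound. Participant 1 is equally likely to arrive in each position, so
$$ nE[\phi_1\mid Z_1=z]=\sum_{m=1}^n\bigl(E[v(S_m)\mid Z_1=z]-E\,v(S_{m-1})\bigr)=W(z)+E\,v(S_n)-v(\emptyset). $$
By Jensen's inequality, $\ell_n=nE\phi_1^-$ is at least the expected negative part of this expression. Since $W(Z_1)$ has mean zero, $E\,W(Z_1)^-=\frac12E|W(Z_1)|$.
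\end{proof}

\begin{lemma} \label{blocks}
Let $f$ be a symmetric function of i.i.d.\ labels $Y_1,\ldots,Y_{mb}$, with standard deviation $\sigma$. Then
$$ E\Bigl|E[f\mid Y_1,\ldots,Y_b]-Ef-\sum_{j=1}^b\bigl(E[f\mid Y_j]-Ef\bigr)\Bigr|\le\frac{\sigma}{m}. $$
\end{lemma}

\begin{proof}
The Hoeffding decomposition \cite{hoeffding} writes $f$ as a sum of orthogonal terms $f_Q$, one for each set $Q$ of indices, and conditioning on some of the labels keeps exactly the terms whose indices are among theirs. So the expression inside the absolute value is the sum of $f_Q$ over $Q\subseteq\{1,\ldots,b\}$ with $|Q|\ge2$. By symmetry, among all terms with $|Q|=j\ge2$, these carry a fraction $\binom bj/\binom{mb}j\le m^{-2}$ of the variance. Apply the Cauchy--Schwarz inequality.
\end{proof}

The third lemma concerns a way to turn scores for the actions into probabilities. Fix $B>0$ and $M\ge2$. Let $\xi$ be any vector of scores, and let $\nu$ be a probability vector on the actions with all entries at least $e^{-B}$. Define
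$$ g_a=\frac{\nu_ae^{\xi_a}}{\sum_{a'}\nu_{a'}e^{\xi_{a'}}},\quad F=\ln\sum_a\nu_ae^{\xi_a}-\nu\cdot\xi,\quad J=\sum_ag_a\ln\frac{g_a}{\nu_a},\quad A=\max_a\xi_a-\nu\cdot\xi, $$
and
$$ \tau=\frac{(F-M)^+}{\max(F,M)+J},\qquad \pi(\xi,\nu)=\nu+\tau(g-\nu). $$
Since $0\le\tau\le1$, $\pi$ is a probability vector. Below, a dot over a symbol denotes a derivative along a path, $|\cdot|$ is the $\ell_1$ norm, and $I(\cdot)$ is an indicator. A product with a zero indicator is zero.

\begin{lemma} \label{weights}
With constants that depend only on $B$, $M$, and the number of actions:
\begin{enumerate}
\item[(a)] $\pi\cdot\xi\ge\max_a\xi_a-M-B$, and $(g-\nu)\cdot\xi\ge0$.
\item[(b)] $g$ and $\pi$ are Lipschitz functions of $(\xi,\nu)$.
\item[(c)] Almost everywhere along any Lipschitz path $(\xi,\nu)$,
$$ \xi\cdot\dot\pi\ \ge\ \kappa\,(g-\nu)\cdot\dot\xi-C|\dot\nu|,\qquad\hbox{where }\ 0\le\kappa\le\frac{M+B}{A}\,I(A>M). $$
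\end{enumerate}
\end{lemma}

\begin{proof}
From the definitions and Jensen's inequality,
$$ (g-\nu)\cdot\xi=F+J,\qquad 0\le J\le B,\qquad (A-B)^+\le F\le A. $$
So $\pi\cdot\xi=\nu\cdot\xi+(F-M)^+$, and (a) follows. The entries of $\dot\nu$ sum to zero, and $\max_a\xi_a-\min_a\xi_a\le e^BA$, so
\begin{equation} \label{nudot}
|\xi\cdot\dot\nu|\le e^B(F+B)|\dot\nu|.
\end{equation}

For (b), differentiating $\ln g_a$ gives $|\dot g_a|\le Cg_a(|\dot\xi|+|\dot\nu|)$. So $g$ is Lipschitz, and $J$ is too, because $g_a\ln g_a$ is bounded. Also,
$$ \dot F=(g-\nu)\cdot\dot\xi+\sum_ag_a\dot\nu_a/\nu_a-\xi\cdot\dot\nu, $$
so $|\dot F|\le C(1+F)(|\dot\xi|+|\dot\nu|)$ by (\ref{nudot}). Where $F>M$, we have $|\partial\tau/\partial F|\le(M+B)/F^2$ and $|\partial\tau/\partial J|\le1/M$. Where $F\le M$, $\tau$ is at its minimum of zero, so $\dot\tau=0$ whenever it exists. Hence the locally Lipschitz function $\tau$ satisfies $|\dot\tau|\le C(|\dot\xi|+|\dot\nu|)$ almost everywhere. The domain is convex, so (b) follows.

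For (c), where $F\le M$ we have $\dot\pi=\dot\nu$, and (\ref{nudot}) gives the result with $\kappa=0$. Where $F>M$, we have $\pi\cdot\xi=\ln\sum_a\nu_ae^{\xi_a}-M$. Differentiate this and subtract $\pi\cdot\dot\xi$:
$$ \xi\cdot\dot\pi=(g-\pi)\cdot\dot\xi+\sum_ag_a\dot\nu_a/\nu_a. $$
Here $g-\pi=\kappa(g-\nu)$, with
$$ \kappa=1-\tau=\frac{M+J}{F+J}\le\frac{M+B}{F+B}\le\frac{M+B}{A}, $$
and $A\ge F>M$.
\end{proof}

The first lemma bounds the levy from both sides. The second says that a coalition's effect on a large data set is nearly the sum of its members' effects. In the third, once $F>M$, the weights $\pi$ give up exactly $J+M$ of the score earned by the exponential weights $g$. This cancels most of the first-order effect of the data on value, leaving only the factor $\kappa$. Huang and Kannan \cite{hk} use a similar entropy correction, in the form of a payment, to make the exponential mechanism truthful. Here it is made by shrinking toward $\nu$.

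From now on, $H_n=1+\frac12+\cdots+\frac1n$, and $C$ is a constant that may change from line to line. Unless we say otherwise, it depends only on the payoff table and $b$.

\section{Frequency-Based Rules} \label{freq}
In this section all examples lie in a single bin, so rules see only labels. Multiple bins appear in Section \ref{inputs}.

\subsection{Levies on Examples}
We prove the lower and upper bounds for general $b$, so that we can reuse them for coalitions. The reader may take $b=1$ at first.

The idea for the lower bound is to move a distance $t$ away from a tie. Shapley values add up the effects of data sets of all sizes $m$, with weights $1/m$ that total about $\ln n$. At $t=n^{-1/2}$, almost none of that weight is on sizes large enough to detect the move. At constant $t$, consistency forces almost all of it to respond. So a response of size $\ln n$ must occur while $\ln t$ changes by only $\frac12\ln n$. The rate of response per unit of $\ln t$ is at most about twice the levy.

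\begin{lemma} \label{lower}
Suppose $\Lambda_b>0$, and let $p_0$ attain the maximum in (\ref{radius}). There is a finite set $\mathcal S$ of vectors, for which $p_{s,t}(y)=p_0(y)(1+ts(y))$ is a distribution whenever $s\in\mathcal S$ and $0\le t\le\frac14$, with the following property. For every rule, $0<\delta\le\frac14$, and $2\le N\le n$, there are $s\in\mathcal S$ and $t\in[\delta/\sqrt N,\delta]$ such that $\omega(p_{s,t})\ge t\Lambda_b$ and
$$ \ell_n(p_{s,t})\ \ge\ \Lambda_b-\frac{C+R_n/\delta+C(b-1)\delta H_n}{\ln N},\qquad\hbox{where } R_n=\max_{s'\in\mathcal S}\sum_{m=1}^n\frac{\rho_m(p_{s',\delta})}m. $$
\end{lemma}

\begin{proof}
Let $E_0$ denote expectation under $p_0$, and let $\ip sw=\sum_yp_0(y)s(y)w(y)$. For each symmetric function $\zeta$ from blocks to $\{-1,1\}$, put the vector
$$ s(y)=E_0\zeta(y,Y_2,\ldots,Y_b)-E_0\zeta(Z) $$
in $\mathcal S$. Then $|s(y)|\le2$ and $\ip s1=0$, so $p_{s,t}$ is a distribution. By symmetry, $\ip sw$ is the covariance of $\zeta(Z)$ and $\bar w(Z)$ under $p_0$. Taking $\zeta$ to be the sign of $\bar w-p_0\cdot w$ shows that $\max_{s\in\mathcal S}\ip sw=\|w\|_{p_0}$.

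The point $c=H_N^{-1}\sum_{m\le N}E_0r(S_m)/m$ is in $K$. So by (\ref{radius}) we can fix $s\in\mathcal S$ with
\begin{equation} \label{direction}
h-\ip sc\ge\Lambda_b,\qquad\hbox{where } h=\max_a\ip s{u_a}.
\end{equation}
Write $p_t$ for $p_{s,t}$ and $E_t$ for expectation under it. Since $p_0$ is a tie, under $p_t$ the value of any $u\in K$ is a constant plus $t\ip su$. So $\omega(p_t)\ge t\Lambda_b$, and any two values of $v$ differ by at most $Ct$. Let
$$ f_m(t)=E_t\ip s{r(S_m)},\qquad G(t)=\sum_{m=1}^n\frac{f_m(t)}m,\qquad t_0=\frac{\delta}{\sqrt N}. $$

First we bound the growth of $G$ from below. By the definition of regret, $f_m(\delta)=h-\rho_m(p_\delta)/\delta$. As in the Cram\'er--Rao inequality, $f_m'(t)$ is the covariance of $\ip s{r(S_m)}$ with $\sum_{j\le mb}s(Y_j)/(1+ts(Y_j))$, which is a sum of bounded independent terms. So $|f_m'(t)|\le C\sqrt m$. Use $f_m(t_0)\le f_m(0)+C\sqrt{m/N}$ for $m\le N$, and $f_m(t_0)\le h$ for $m>N$. With (\ref{direction}), this gives
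\begin{equation} \label{growth}
G(\delta)-G(t_0)\ \ge\ H_N\bigl(h-\ip sc\bigr)-C-\frac{R_n}\delta\ \ge\ \Lambda_b\ln N-C-\frac{R_n}\delta.
\end{equation}

Now we bound the growth from above. Let $\ell^*$ be the maximum of $\ell_n(p_t)$ over $[t_0,\delta]$. We may assume $\ell^*\le\Lambda_b$. Let
$$ w_t(y)=b\sum_{m=1}^n\bigl(E_t[v(S_m)\mid Y_1=y]-E_tv(S_m)\bigr). $$
Differentiating the distribution of one label at a time gives
$$ f_m'(t)=mb\sum_yp_0(y)s(y)\,E_t[\ip s{r(S_m)}\mid Y_1=y], $$
so $tG'(t)=\ip s{w_t}$. The likelihood ratio of $p_0$ to $p_t$ for one block is within $Ct$ of one, and $E_t\bar w_t=0$. So the covariance formula gives
$$ \ip s{w_t}\le E_0|\bar w_t|+|E_0\bar w_t|\le(1+Ct)E_t|\bar w_t|. $$
If $b=1$, then $\bar w_t=W$. Otherwise, applying Lemma \ref{blocks} to each $v(S_m)$ gives $E_t|\bar w_t-W|\le CtH_n$. By Lemma \ref{arrivals}, $E_t|W|\le2\ell^*+Ct$. Together, these show that
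$$ G'(t)\le\frac{2\ell^*}t+C+C(b-1)H_n $$
on $[t_0,\delta]$. Integrating gives $G(\delta)-G(t_0)\le\ell^*\ln N+C+C(b-1)\delta H_n$. Compare this with (\ref{growth}).
\end{proof}

For the upper bound, the rule stays near a center from (\ref{radius}) while the data looks like a tie, then moves toward the best action using the weights from Lemma \ref{weights}. The parameter $\theta$ and the precise form of the bound will be needed in Section \ref{inputs}.

\begin{lemma} \label{upper}
For each $\epsilon>0$ there is a constant $C_0$ with the following property. For any $\theta\ge1$, let $\beta_m=\theta\sqrt m/\ln^2m$. There is a frequency-based rule with $\sup_p\rho_m(p)=O(\ln^2m/\sqrt m)$ such that, for all sufficiently large $m_0$, all $n\ge m_0$, and all $p$,
$$ \sum_{m=m_0+1}^nE\,D_m^-\ \le\ \epsilon+I\bigl(\beta_n\omega(p)>1\bigr)\min\Bigl\{\Lambda_b,\ \frac{C_0}{\beta_{m_0}\omega(p)}\Bigr\}. $$
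\end{lemma}

\begin{proof}
\textit{The rule.} Choose $\gamma>0$ with $(1+\gamma)^2(\Lambda_b+\gamma)\le\Lambda_b+\epsilon/2$. For each $p\in T$, there are strictly positive weights on the actions whose mixture $c$ satisfies $\max_a\|u_a-c\|_p<\Lambda_b+\gamma$. The same weights work in a neighborhood of $p$. Cover the simplex of label distributions by finitely many such neighborhoods and the complement of $T$, on which we use uniform weights. Combine the weights with a Lipschitz partition of unity. This gives a Lipschitz map $\nu(p)$, with entries at least $e^{-B}$ for some $B>0$. By convexity,
$$ \rad(p)=\max_a\Bigl\|u_a-\sum_{a'}\nu_{a'}(p)u_{a'}\Bigr\|_p $$
is less than $\Lambda_b+\gamma$ on $T$. By compactness, there is a $\chi>0$ such that $\rad(p)\le\Lambda_b+\gamma$ whenever $\omega(p)\le\chi$. (If there are no ties, take $\chi<\min_p\omega(p)$.) Choose $M\ge2$ with $(M+B)/(M-1)\le1+\gamma$. In this proof, $C$ may also depend on these choices and on $\theta$.

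Let $U(q)$ be the vector with entries $q\cdot u_a$. Given $mb$ labels with frequencies $q$, the rule selects an action according to
$$ \pi\bigl(\beta_mU(q),\nu(q)\bigr). $$
(Here $m$ need not be an integer. For $m<2$, use the default.) By Lemma \ref{weights}(a), the regret is at most $(M+B)/\beta_m+CE|q-p|$, and $E|q-p|\le C/\sqrt m$.

\textit{One arrival.} Let $m$ be large enough that $1\le\beta_{m-1}\le\beta_m$, and note that $\beta_m-\beta_{m-1}\le\beta_m/m$. Let $q$ and $e$ be the label frequencies in $S_{m-1}$ and in $Z_m$. As $\lambda$ goes from 0 to 1, let $\beta$ go linearly from $\beta_{m-1}$ to $\beta_m$, and let
$$ q_\lambda=q+\lambda\frac{e-q}m,\qquad \xi=\beta U(q_\lambda),\qquad \nu=\nu(q_\lambda),\qquad w=\sum_a(g_a-\nu_a)u_a. $$
Then $D_m=\int_0^1U(p)\cdot\dot\pi\,d\lambda$. Let $\eta=|q-p|+2/m$, so that $|q_\lambda-p|\le\eta$ and $E\eta\le C/\sqrt m$. We have $|\dot\nu|\le C/m$, and $|\dot\pi|\le C\beta_m/m$ by Lemma \ref{weights}(b). Also,
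$$ \dot\xi=\frac{\dot\beta}{\beta}\,\xi+\frac\beta m\,U(e-q). $$
By Lemma \ref{weights}(a), the first term has a nonnegative inner product with $g-\nu$. Since $U(p)$ is within $C\eta$ of $\xi/\beta$, Lemma \ref{weights}(c) gives
\begin{equation} \label{onestep}
U(p)\cdot\dot\pi\ \ge\ \frac1m\Bigl[\kappa\,w\cdot(e-q)-\frac C{\beta_m}-C\beta_m\eta\Bigr].
\end{equation}

Let $\psi(x)$ be zero for $x\le M-1$, $(M+B)/x$ for $x\ge M$, and linear in between. It is bounded and Lipschitz. Let $A(q)=\max_aq\cdot u_a-\nu(q)\cdot U(q)$. This is Lipschitz in $q$, and $e^{-B}\omega(q)\le A(q)\le\omega(q)$. Then
$$ \kappa\le\psi\bigl(\beta A(q_\lambda)\bigr)\le\psi\bigl(\beta_mA(p)\bigr)+C\beta_m\eta. $$
Let $w^*$ be the value of $w$ at the nonrandom point $(\beta_mU(p),\nu(p))$. By Lemma \ref{weights}(b), $|w-w^*|\le C\beta_m\eta$. Since $\kappa$, $w$, and $w^*$ are bounded, (\ref{onestep}) implies
$$ D_m^-\le\frac1m\Bigl[\psi\bigl(\beta_mA(p)\bigr)\bigl(w^*\cdot(e-p)\bigr)^-+\frac C{\beta_m}+C\beta_m\eta\Bigr]. $$
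The variable $w^*\cdot(e-p)$ has mean zero, so its expected negative part is $\frac12\|w^*\|_p$. By convexity, this is at most $\frac12\rad(p)$. Hence
\begin{equation} \label{expected}
E\,D_m^-\ \le\ \frac{\rad(p)\,\psi(\beta_mA(p))}{2m}+\frac{C\ln^2m}{m^{3/2}}+\frac C{m\ln^2m}.
\end{equation}

\textit{The sum.} The last two terms in (\ref{expected}) are summable, so for large $m_0$ they total at most $\epsilon/2$. If $\beta_n\omega(p)\le1$, then the first term is zero for all $m_0<m\le n$. In general, $\psi(x)\le I(x>M-1)(M+B)/x$, and comparison with an integral shows that
$$ \sum_{m\ge j}\frac1{m\beta_m}\le\frac{2(1+\gamma)}{\beta_j} $$
for all large $j$. If $\omega(p)>0$, apply this to the first $j>m_0$ with $\beta_jA(p)>M-1$. The first terms in (\ref{expected}) then total at most
$$ \frac{(1+\gamma)(M+B)\rad(p)}{\max\{M-1,\ \beta_{m_0}A(p)\}}. $$
This is at most $C_0/(\beta_{m_0}\omega(p))$, where $C_0=(1+\gamma)(M+B)e^B\max_p\rad(p)$ does not depend on $\theta$. It is also at most $\Lambda_b+\epsilon/2$. For $\omega(p)\le\chi$ that follows from the choices of $\gamma$ and $M$, and for $\omega(p)>\chi$ it holds once $C_0/(\beta_{m_0}\chi)\le\epsilon/2$.
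\end{proof}

\begin{theorem} \label{shapley}
For Shapley values and any payoff table:
\begin{enumerate}
\item[(a)] Every consistent frequency-based rule has $\liminf_{n\to\infty}\sup_p\ell_n(p)\ge\Lambda_1$.
\item[(b)] For every $\epsilon>0$, there is a frequency-based rule with $\sup_p\rho_n(p)=O(\ln^2n/\sqrt n)$ and $\ell_n(p)\le\Lambda_1+\epsilon$ for all $n$ and all $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we may assume $\Lambda_1>0$. Apply Lemma \ref{lower} with $N=n$ and any fixed $\delta$. Since $\mathcal S$ is finite, consistency gives $R_n=o(\ln n)$.

For (b), use the default for fewer than $m_0$ participants. For $m_0$ or more, use the rule from Lemma \ref{upper}, with $\theta=1$ and $\epsilon/2$ in place of $\epsilon$. Then $D_m=0$ for $m<m_0$. The default is no better than the best action, so $E\,D_{m_0}^-\le\rho_{m_0}(p)$, which is at most $\epsilon/2$ for large $m_0$. Combine Lemmas \ref{arrivals} and \ref{upper}.
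\end{proof}

The distributions used for (a) have profit at most $C\delta$, and $\delta$ is arbitrary. So if $\Lambda_1>0$, no consistent rule keeps the levy within a fixed multiple of the profit. Also, the distributions need not approach a tie as $n$ grows. If regret decreases at any polynomial rate, then $R_n$ is bounded. A large fixed $N$ in Lemma \ref{lower} then gives a levy of at least $\Lambda_1-\epsilon$ for every $n\ge N$, at distributions with $\omega(p)$ bounded away from zero.

For a first example, take binary classification with payoffs $1$ if correct and $-1$ if not, and a default of zero. The only tie is the uniform distribution, where the two actions are at distance 2, so $\Lambda_1=1$. Suppose one label has probability $p>\frac12$, and use majority vote, with a coin flip if there is no majority. The lead of that label in the vote is a random walk with drift $2p-1$. An example with that label never lowers the value. An example with the other label lowers it by $2p-1$ if it arrives when the lead is 0 or 1, and otherwise has no effect. The walk visits each of those two states $1/(2p-1)$ times in expectation. So
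$$ \ell_n=(1-p)(2p-1)\sum_{m=0}^{n-1}\Pr(\hbox{lead after $m$ examples is 0 or 1}), $$
which increases to $2(1-p)$. This gives the 98 cents in the introduction. It is always less than one, so majority vote is exactly optimal.

Next take $L\ge2$ labels, with payoff 1 if correct and 0 if not, and a uniform guess as the default. Again the only tie is uniform. There $\|u_a-c\|_p=2(1-c(a))/L$, so
$$ \Lambda_1=\frac{2(L-1)}{L^2}. $$
For plurality vote with uniform tie-breaking, suppose only two labels occur, with probabilities $p>\frac12$ and $1-p$. Marginal contributions are half those in the previous example, except that the first arrival gains an extra $\frac12-\frac1L$. So $n$ times the expected dividend for an example with the less likely label tends to $-\frac12-\frac1L$. Taking $p$ near $\frac12$ shows that the worst-case levy is asymptotically at least $\frac14+\frac1{2L}$, which is more than $L/8$ times the optimum.

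Finally, take Bax's payoffs of 100 for a correct classification and $-500$ for an incorrect one. If a classification is required, then $\Lambda_1=300$. If, as in his example, there is also an option to give no output and receive zero, then there are no ties, and $\Lambda_1=0$.

We can remove the ties from any table by letting the organization keep some money. A \textit{fee} is a function $\mathrm{fee}(S)\ge0$ with $\mathrm{fee}(\emptyset)=0$. With a fee, dividends are computed from $v(S)-\mathrm{fee}(S)$.

\begin{corollary} \label{fee}
If the fee depends only on the number of examples, then Theorem \ref{shapley}(a) still holds. In contrast, for every table and $\epsilon>0$, there are a frequency-based rule and fee with $\ell_n(p)\le\epsilon$ for all $n$ and $p$, for which the regret and the expected fee are both $O(\ln^2n/\sqrt n)$, uniformly in $p$.
\end{corollary}

\begin{proof}
A fee that depends only on the number of examples leaves $W$ unchanged and does not increase the profit. So the lower bound in Lemma \ref{arrivals} for $v$ remains a lower bound on the levy, and the proof of Lemma \ref{lower} goes through. For the second statement, add to the table a copy of each action with every payoff reduced by one. The new table has no ties. Apply Theorem \ref{shapley}(b), and let the fee be the total weight that the rule puts on the copies. The regret for the new table is the regret for the old one plus the expected fee.
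\end{proof}

\subsection{Levies on Sets of Examples}
Now suppose that $n$ coalitions each contribute $b$ examples and receive their Owen values. Positive and negative values offset each other within a coalition, so the levy counts only the coalitions whose totals are negative.

\begin{theorem} \label{owenthm}
For Owen values of coalitions of any fixed size $b$, both parts of Theorem \ref{shapley} hold with $\Lambda_b$ in place of $\Lambda_1$.
\end{theorem}

\begin{proof}
Lemma \ref{lower} with $N=n$ gives $\liminf_n\sup_p\ell_n(p)\ge\Lambda_b-C(b-1)\delta$. Let $\delta\to0$. The proof of part (b) is unchanged.
\end{proof}

For binary classification with payoffs $\pm1$, $\Lambda_b$ is the expected absolute value of the average of $b$ fair signs:
$$ \Lambda_b=2^{1-b}\binom{b-1}{\lfloor(b-1)/2\rfloor}\sim\sqrt{\frac2{\pi b}}. $$
So pooling helps slowly. With coalitions of 100 examples, the optimal levy is about eight cents on a one-dollar stake.

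\section{Nearest-Neighbor and Other Classifiers} \label{inputs}
Let $b=1$, and let each example have an input in $\mathbb R^d$ as well as a label. A rule now maps each multiset of examples, measurably, to a function from inputs to $K$. The default is a constant function. Examples are i.i.d.\ from a distribution $P$, and $v(S)$ is the expected payoff on a new example from $P$. A rule is \textit{universally consistent} if, for every $P$, $E\,v(S_m)$ tends to the best value of any measurable function.

\begin{lemma} \label{reduce}
Fix a rule and an input distribution, and let labels be drawn from $p$, independently of the inputs. Averaging the rule's output over the in-sample and out-of-sample inputs gives a frequency-based rule that, for every $p$, has the same regret and no larger levy.
\end{lemma}

\begin{proof}
The average is in $K$ and depends only on the multiset of labels. Its value is the conditional expectation of the original value given the in-sample labels. By linearity, the same is true of its Shapley values, so Jensen's inequality compares the levies. The regrets agree because a constant action is optimal when labels are independent of inputs.
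\end{proof}

\subsection{Levies for $k$-Nearest Neighbors}
Take labels $\pm1$ and payoffs $\pm1$, so that $\Lambda_1=1$. Given $m$ examples, the classifier takes a vote among the $k(m)$ nearest, where $k(m)$ is odd. It has value zero if $m<k(m)$. Fix an input distribution with a density, and let $P_t$ have labels that are independent of the inputs and have mean $t\in(0,1)$.

\begin{theorem} \label{knn}
If $k$ is fixed, then $\ell_n(P_t)=\Omega(\ln n)$ for each $t$. If $k(m)=m^{\alpha+o(1)}$ with $0<\alpha<1$, then
$$ \liminf_{n\to\infty}\ \sup_t\ \ell_n(P_t)\ge\frac1\alpha. $$
\end{theorem}

\begin{proof}
Let $f_m(t)$ be the expected sign of the sum of $k(m)$ labels, or zero if $m<k(m)$. Let $G(t)=\sum_{m\le n}f_m(t)/m$. For the averaged rule of Lemma \ref{reduce}, the expected output given $Y_1=y$ is an affine function of $y$ with mean $f_m(t)$. Differentiating one label at a time shows that its slope is $f_m'(t)/m$. Value is $t$ times output, so $W(y)=tG'(t)(y-t)$. Since $E|Y_1-t|=1-t^2$, Lemma \ref{arrivals} gives
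\begin{equation} \label{knnbound}
\ell_n(P_t)\ge\tfrac12t(1-t^2)G'(t)-t.
\end{equation}
For fixed $k$, $f_m'(t)$ is the same positive number for all $m\ge k$, which proves the first statement.

For the second, let $\ell^*=\sup_t\ell_n(P_t)$, and assume $\ell^*\le1/\alpha$. By (\ref{knnbound}), $G'(t)\le2\ell^*/t+O(1)$ for $t\le\frac12$. With $t_0=n^{-\alpha/2}$, integrating gives
$$ G(\tfrac12)-G(t_0)\le\alpha\ell^*\ln n+O(1). $$
Since $f_m(\frac12)\to1$, we have $G(\frac12)=(1-o(1))\ln n$. Since $f_m(0)=0$, the covariance bound in the proof of Lemma \ref{lower} gives $f_m(t_0)\le Ct_0\sqrt{k(m)}$. For each $\gamma>0$, this tends to zero uniformly over $m\le n^{1-\gamma}$, and the remaining terms of $G(t_0)$ total at most $\gamma\ln n+O(1)$. So $G(t_0)=o(\ln n)$, and $\alpha\ell^*\ge1-o(1)$.
\end{proof}

The logarithm for fixed $k$ comes from the same harmonic sum as the leading term in \cite{tamine}. For the classical choice of $k$ proportional to $m^{4/(d+4)}$ \cite{hps}, the theorem gives a levy of at least $1+d/4$ times the stake.

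\subsection{Levies for Universally Consistent Rules}
Theorem \ref{knn} might suggest that learning over an input space requires a larger levy than learning in one bin. It does not.

\begin{theorem} \label{universal}
For any payoff table and any dimension $d$, every universally consistent rule has $\liminf_n\sup_P\ell_n(P)\ge\Lambda_1$. For every $\epsilon>0$, there is a universally consistent rule with $\ell_n(P)\le\Lambda_1+\epsilon$ for all $n$ and all $P$.
\end{theorem}

\begin{proof}
For the lower bound, combine Lemma \ref{reduce} and Theorem \ref{shapley}(a).

For the upper bound, take a nested sequence of finite partitions of $\mathbb R^d$ into bins that generates the Borel sets. Partition $j$ defines a finite payoff table, whose labels are (bin, label) pairs and whose actions assign an original action to each bin.

The radius (\ref{radius}) of this table is at most $\Lambda_1$. To see this, take any tie for it. Changing the action in one bin shows that each bin with positive probability has a conditional label distribution in $T$. Choose an optimal center for each such bin, and any point of $K$ for the others. Together they form a point in the convex hull for table $j$. Its difference from any action has mean zero in each bin, so the seminorm of that difference is a weighted average of seminorms within bins, each at most $\Lambda_1$.

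For a distribution $P$, let $V_j$ be the value of the best action in table $j$, and let $\omega_j$ be the difference between the best and worst values. Both are nondecreasing in $j$. By martingale convergence, $V_j$ tends to the best value of any measurable function.

Let $\epsilon_j=2^{-j}\epsilon/3$, and let $C_j$ be the constant $C_0$ from Lemma \ref{upper} for table $j$ and $\epsilon_j$. Set $\theta_1=1$ and $\theta_j=\theta_{j-1}\max\{1,C_j/\epsilon_j\}$. Let $r_j$ and $\beta^{(j)}_m$ be the resulting rule and scale. Choose $m_1<m_2<\cdots$, independently of $P$, large enough that:
\begin{itemize}
\item $\sqrt m/\ln^2m$ is increasing for $m\ge m_1$;
\item Lemma \ref{upper} applies to $r_j$ with $m_0=m_j$;
\item the regret of $r_j$ relative to $V_j$ is at most $\epsilon_j$ for all $m\ge m_j$.
\end{itemize}
Use the default for $m<m_1$, and use $r_j$ for $m_j\le m<m_{j+1}$. This rule is universally consistent.

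It remains to bound $\sum_mE\,D_m^-$. Just before the switch to $r_j$, the value is at most $V_j$, so $E\,D_{m_j}^-\le\epsilon_j$. Call the arrivals with $m_j<m<m_{j+1}$ stage $j$. Let $i$ be the first index, if any, with $\beta^{(i)}_{m_{i+1}-1}\,\omega_i>1$. By Lemma \ref{upper}, each earlier stage $j$ (or every stage, if there is no such $i$) contributes at most $\epsilon_j$. Stage $i$ contributes at most $\epsilon_i+\Lambda_1$. For $j>i$,
$$ \beta^{(j)}_{m_j}\,\omega_j\ \ge\ \frac{\theta_j}{\theta_i}\,\beta^{(i)}_{m_{i+1}-1}\,\omega_i\ >\ \frac{\theta_j}{\theta_{j-1}}\ \ge\ \frac{C_j}{\epsilon_j}, $$
so stage $j$ contributes at most $2\epsilon_j$. The total is at most $\Lambda_1+3\sum_j\epsilon_j=\Lambda_1+\epsilon$. Apply Lemma \ref{arrivals}.
\end{proof}

\section{Discussion} \label{discussion}
This paper determines the worst-case amount needed to cover the negative payments in a data dividend. Since all contributors in our model draw from the same distribution, the lower bound also bears on how dividends are read. When the table has a positive radius, every consistent rule assigns substantial negative values to honest data for some distributions. A negative value alone is therefore not proof that data is false.

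Our rules establish the optimal constant, but they are not designed for small data sets. They are randomized, and they use the default until the sample size reaches a threshold that grows quickly as $\epsilon$ shrinks. It would be useful to find the best tradeoff between levy and regret at a given sample size. We also do not know whether the factor $\ln^2n$ in the regret can always be removed, or for which tables a single rule attains $\Lambda_1$ exactly, as majority vote does for two labels.

Corollary \ref{fee} gives an organization a way to make negative payments negligible at a vanishing cost to contributors. It also shows how much control rests with whoever sets the fee, since a charge that is negligible on the full data set can move payments comparable to the entire stake. Contributors who agree to be paid by Shapley value may want the agreement to specify the rule and the fee on every subset of the data.

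Finally, contributors may hold data of different quality, or may misreport it. Some negative payments then serve a purpose. It would be interesting to know the smallest levy on honest contributors that still makes corrupted data unprofitable.

\end{document}
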